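# Identifiability in photoacoustic tomography with one or two point sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the photoacoustic model in which a diffusion equation for the light drives a wave equation for the pressure, when the pressure is recorded at only one or two points. The body lies in a tank of known homogeneous liquid. The tank ends in a cylinder, and one sensor faces a point of its base where no Dirichlet eigenfunction of the cross-section vanishes.

For a finite speed of light, this sensor and one explicit nonnegative source determine the absorption and diffusion coefficients, whatever the sound speed and the Grüneisen coefficient of the body. The coefficients are bounded and measurable, the diffusion being Lipschitz in dimension three.

In dimension three, a second sensor, a sequence of illuminations and a long enough finite record also determine the Grüneisen coefficient if the sound speed is smooth and known. They determine all four coefficients, with no geometric assumption on the speed, if the absorption is rough (a generic property of bounded functions) and the other three are smooth. Under either set of hypotheses, in the stationary light model, they determine the speed and the initial pressures. In dimension two, with a finite speed of light, we deduce that suitably regularized optimal controls converge to the true coefficients as the sensor shrinks to a point.

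**Keywords:** Photoacoustic tomography; inverse problem; point sensors; optimal control.
**AMS classification:** 35R30, 35M33, 35B60, 49J20

## 1 Introduction

In photoacoustic tomography a tissue is illuminated, the absorbed light produces a pressure wave, and this wave is recorded outside the tissue. The aim is to recover the absorption $\mu$ and the diffusion $D$. The signal also depends on the Grüneisen coefficient $\Gamma$ and on the sound speed $v$, which are seldom well known.

Bergounioux, Bonnefond, Haberkorn and Privat [6] treat this as an optimal control problem for a coupled parabolic-hyperbolic system. Their sensors are finitely many points, which they thicken into balls for the analysis. They leave open the identifiability of the coefficients and the limit of pointwise sensors, and they expect that two sources at least are needed. The regularized problem is studied further in [7].

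Earlier work related to these questions falls into three groups.

- *Two-step methods.* A known speed and a surface of detectors give the initial pressure [24]. In the stationary light model, such images determine two of the coefficients $\mu,D,\Gamma$, but not all three [4, 5].
- *Unknown speed.* Recovering the speed and the initial pressure from a surface of detectors has been achieved under structural assumptions, such as monotonicity, a product form or a constitutive law [10, 18, 20, 21]. Several illuminations are used in [19], where they are concentrated on planes, and numerically in [12].
- *Single detectors.* Imaging with one detector has been demonstrated experimentally, by using acoustic scatterers to encode position [11].

We know of no uniqueness theorem for the diffusion model with finitely many point sensors. The obstacle is that such sensors cannot produce an initial pressure image from one flash, so that the first step of the usual method is missing.

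We prove that point sensors suffice when the body is immersed in a known liquid and the tank satisfies the spectral condition (H) below. A box with incommensurate squared sides is an example. No acoustic reflector is used.

- *One sensor and one source* determine $\mu$ and $D$ if the speed of light is finite, even when $v$ and $\Gamma$ are unknown (Theorem 3.1). In dimension three, $D$ is assumed Lipschitz.
- *Two sensors and a sequence of sources* determine all four coefficients in dimension three, if the speed of light is finite, $D,\Gamma,v$ are smooth and the true absorption is rough (Theorem 4.1). Caustics and trapped rays are allowed. Roughness is not needed when $v$ is known. In the stationary model the same data give $v$ and the initial pressures, hence $\mu$ and $D$ when $\Gamma$ is known.

Two mechanisms are at work. First, the earliest sound comes from the liquid at the base of the tank, and each transverse mode of the light leaves its own branch point in the Laplace transform of the continued signal. Second, by reciprocity, the sensor emits a wavefront which the light probes from ahead. The light cannot be continued through this front where the absorption is rough, so that the front is located.

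Several ingredients are borrowed. Condition (H) is the classical observability condition for a point sensor [23]. Switching on countably many profiles within one source is the device of [15, 17, 25]. Separating $\mu$ from $D$ by two Laplace parameters is known in optical tomography; see [2], and [25] for Lipschitz diffusion and full boundary data. Our Carleman argument follows Bukhgeim and Klibanov [8], with a boundary term as in [14, 22].

Section 2 sets up the model. Section 3 treats one sensor and the optimal control problem. Section 4 deals with the sound speed and the Grüneisen coefficient.

## 2 The photoacoustic model

### 2.1 Light transport

Let $d\in\{2,3\}$ and $x=(x',x_d)$. The tank is a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ such that
$$\Omega\cap\{x_d<\ell\}=M\times(0,\ell),$$
where $\ell>0$ and $M\subset\mathbb R^{d-1}$ is a bounded Lipschitz domain. This cylinder may be arbitrarily small, and the rest of the tank is arbitrary.

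The body is a smooth domain $\mathcal O$ with connected boundary and $\overline{\mathcal O}\subset\Omega\cap\{x_d>\ell\}$. The liquid fills the connected set $\Omega_0=\Omega\setminus\overline{\mathcal O}$. We fix a ball $U\subset\Omega_0$ to hold the light sources.

A *medium* is a quadruple $(\mu,D,\Gamma,v)$ of measurable functions on $\mathbb R^d$, bounded above and below by positive constants. Outside $\mathcal O$ it equals a known constant quadruple $(\mu_0,D_0,\Gamma_0,1)$. We put
$$m=\Gamma\mu,\qquad L=-\operatorname{div}(D\nabla)+\mu,\qquad P=\nu^{-1}\partial_t+L,$$
where the speed of light $\nu\in(0,\infty]$ is known. The fluence generated by a source $S$, which vanishes for $t<0$, solves
$$PI=S\ \text{ in }\Omega,\qquad I=0\ \text{ on }\partial\Omega,\qquad I=0\ \text{ for }t<0.\tag{2.1}$$
We write $\mathcal R(z)=(L+z/\nu)^{-1}$, with Dirichlet conditions.

### 2.2 Pressure wave

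As in [6], the time integral $p$ of the pressure solves
$$\partial_t^2p-\operatorname{div}(v^2\nabla p)=\mathbb 1_\Omega\, mI\ \text{ in }\mathbb R\times\mathbb R^d,\qquad p=0\ \text{ for }t<0.\tag{2.2}$$
On a bounded time interval, this is equivalent to working in a large ball.

The case $\nu<\infty$ is the model of [6]. If $\nu=\infty$ and $S=\mathbb 1_{t>0}f$, then $\partial_t^2p$ is the wave with initial pressure $mL^{-1}f$ and zero initial velocity. This is the usual stationary model.

### 2.3 The direct problem

For $S\in L^2_{\rm loc}(\mathbb R;L^2(\Omega))$, the system has a unique solution of finite energy. Outside $\overline\Omega$ we have $\Delta p=\partial_t^2p$, so that time mollifications of $p$ are smooth there. Hence $p(\cdot,x)$ is a well-defined distribution for each $x\notin\overline\Omega$.

The first sensor is $a=(\xi,-h)$, with $h>0$ and $\xi\in M$. We assume throughout:

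**(H)** *No Dirichlet eigenfunction of the Laplacian on $M$ vanishes at $\xi$.*

In particular the eigenvalues $\omega_k^2$ of $M$ are simple. We denote the normalized eigenfunctions by $e_k$.

**Remark 2.1.** For $M=(0,r)$, (H) means that $\xi/r$ is irrational. For $M=(0,r_1)\times(0,r_2)$, it holds when $r_1^2/r_2^2$, $\xi_1/r_1$ and $\xi_2/r_2$ are irrational. It also holds for a generic smooth $M$ and almost every $\xi$, by [27].

The signal at $a$ vanishes for $t<h$. We fix $\ell_0\in(0,\ell)$ such that
$$\overline B(a,h+\ell_0)\cap\{x_d\ge0\}\subset M\times[0,\ell).$$
When two media are compared, they are indexed by $j=1,2$.

## 3 The inverse problem with one sensor

### 3.1 Identifiability of the optical coefficients

Let $(f_n)_{n\ge1}$ list the characteristic functions of the balls in $U$ with rational centre and radius. Their span is dense in $L^2(U)$. Given $T>h$, choose $0=t_1<t_2<\dots<\min(\ell_0,T-h)$ and set
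$$S^*(t,x)=\sum_{n\ge1}2^{-n}\,\mathbb 1_{t>t_n}\,f_n(x).$$
This source is bounded, nonnegative and independent of the medium.

**Theorem 3.1.** *Assume (H), $\nu<\infty$ and $T>h$. Consider two media, with $D_1,D_2$ Lipschitz if $d=3$. If, for the source $S^*$,*
$$p_1(\cdot,a)=p_2(\cdot,a)\quad\text{on }(0,T),$$
*then $\mu_1=\mu_2$ and $D_1=D_2$.*

The two media may have different speeds and Grüneisen coefficients. The condition $T>h$ cannot be weakened. The proof is completed at the end of Section 3.3.

### 3.2 Analysis of the early signal

**Proposition 3.1.** *Let $\nu\in(0,\infty]$, $f\in L^2(\Omega_0)$, $S=\mathbb 1_{t>0}f$ and $\tilde p=p_1-p_2$. Suppose that $\tilde p(\cdot,a)=0$ on $(0,h+\epsilon)$ for some $\epsilon>0$. Then $\mathcal R_1(z)f=\mathcal R_2(z)f$ in $\Omega_0$ for all $z\ge0$, and $\tilde p(\cdot,a)=0$ on $(0,h+\ell_0)$.*

*Proof.* **Step 1: transverse modes.** On the sector $\Sigma=\{|\arg z|\le3\pi/4\}\cup\{0\}$, the function $u_z=\mathcal R_1(z)f-\mathcal R_2(z)f$ is holomorphic and bounded with values in $L^2(\Omega)$. It solves a homogeneous equation with constant coefficients in $\Omega_0$. Thus, in the cylinder,
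$$u_z(x)=\sum_kG_k(z)\,\frac{\sinh(\kappa_kx_d)}{\kappa_k}\,e_k(x'),\qquad\kappa_k^2=\omega_k^2+\frac{\mu_0+z/\nu}{D_0}.$$
On $\Sigma$ we have $\operatorname{Re}\kappa_k\ge c|\kappa_k|\ge c'(\omega_k+|z/\nu|^{1/2})$. The $L^2$ bound therefore gives
$$|G_k(z)|\le Ce^{-c(\omega_k+|z/\nu|^{1/2})}.\tag{3.1}$$

Let $Y=I_1-I_2$ and $g=\partial_{x_d}Y|_{x_d=0}=\sum_kg_k(t)e_k(x')$. The Laplace transform of $g_k$ is $G_k(z)/z$. If $\nu=\infty$, then $g_k$ is the constant $G_k$ for $t>0$. Otherwise
$$g_k(t)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{zt}-1}z\,G_k(z)\,dz.$$
In both cases $g_k$ extends holomorphically to $|\arg t|<\pi/4$, where
$$|g_k(t)|\le C(1+|t|)e^{-c\omega_k}.\tag{3.2}$$
Moreover $|e_k(\xi)|\le C\omega_k^2$ by interior regularity, and $\omega_k\ge ck^{1/2}$. These bounds justify all the summations below.

**Step 2: a formula for the signal.** Let $E$ be the forward fundamental solution of $\partial_t^2-\Delta$, and let $m_0=\Gamma_0\mu_0$. By finite speed of propagation, for $t<h+\ell_0$ and near $a$,
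$$\tilde p=m_0E*(\mathbb 1_\Omega Y),$$
and only the values of $Y$ in the cylinder, away from its side, are involved. There, the operator $P_0=\nu^{-1}\partial_t-D_0\Delta+\mu_0$ satisfies $P_0(\mathbb 1_\Omega Y)=-D_0\,g\,\delta(x_d)$.

Since $P_0$ commutes with convolution and $\Delta\tilde p=\partial_t^2\tilde p$ near $a$, we obtain
$$(\nu^{-1}\partial_t+\mu_0-D_0\partial_t^2)\tilde p(t,a)=-m_0D_0\,[E*(g\,\delta(x_d))](t,a),\qquad t<h+\ell_0.\tag{3.3}$$
For $h<r<h+\ell_0$, we have
$$\int E(r,a-(x',0))\,e_k(x')\,dx'=\tfrac12e_k(\xi)\,J_0\big(\omega_k\sqrt{r^2-h^2}\big),$$
where $J_0$ is the Bessel function. For $d=3$ this is the mean value property of the Helmholtz equation. For $d=2$ it is Poisson's integral for $J_0$. Hence, for $h<t<h+\ell_0$, the bracket in (3.3) equals
$$\Psi(t)=\frac12\sum_ke_k(\xi)\int_h^tJ_0\big(\omega_k\sqrt{r^2-h^2}\big)\,g_k(t-r)\,dr.$$
We use this series to *define* $\Psi$ for all $t>h$, and set $\Psi=0$ for $t<h$.

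**Step 3: analytic continuation.** For $s>0$,
$$\Psi(h+s)=\frac s2\sum_ke_k(\xi)\int_0^1J_0\big(\omega_k\sqrt{s\sigma(2h+s\sigma)}\big)\,g_k(s(1-\sigma))\,d\sigma.$$
The function $J_0(\omega\sqrt\zeta)$ is entire in $\zeta$ and bounded by $e^{\omega|\operatorname{Im}\sqrt\zeta|}$. Let $s$ vary in a small complex neighbourhood of a positive number. Then the imaginary part of the square root is small, uniformly in $\sigma$, and the series converges normally by (3.2).

So $\Psi$ is analytic on $(h,\infty)$. By (3.3) it vanishes just after $h$. Therefore $\Psi\equiv0$.

**Step 4: separation of the modes.** Taking the Laplace transform of $\Psi$ gives
$$\sum_ke_k(\xi)\,G_k(z)\,\frac{e^{-h\sqrt{z^2+\omega_k^2}}}{\sqrt{z^2+\omega_k^2}}=0,\qquad\operatorname{Re}z>0.$$
Fix $n$. Since the $\omega_k$ are distinct, each term with $k\ne n$ extends holomorphically to one fixed disc centred at $i\omega_n$. Their sum converges normally there, by (3.1). Hence the $n$-th term extends holomorphically too.

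By (H), $e_n(\xi)\neq0$. If $G_n\not\equiv0$, the modulus of this term is thus comparable to $|z-i\omega_n|^{N-1/2}$ for some integer $N$. This is impossible for a holomorphic function, so $G_n\equiv0$.

It follows that $u_z=0$ in the cylinder, and then in $\Omega_0$ by analyticity. Also $Y=0$ in the cylinder, which gives the last assertion by Step 2. □

### 3.3 From the liquid to the body

For a bounded smooth domain with connected boundary, the Dirichlet-to-Neumann map of $\operatorname{div}(\sigma\nabla)$ determines a uniformly positive $\sigma$ in two cases: $d=2$ and $\sigma\in L^\infty$ [3], or $d=3$ and $\sigma$ Lipschitz [9]. We reduce our problem to these results. Put $\eta=\sqrt{D_1/D_2}$, which equals $1$ outside $\mathcal O$.

**Proposition 3.2.** *Let $D_1,D_2$ be Lipschitz if $d=3$. Suppose that $\mathcal R_1(z)f=\mathcal R_2(z)f$ in $\Omega_0$ for all $f\in L^2(U)$ and $z\ge0$. Then:*

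*i) $\mathcal R_2(z)f=\eta\,\mathcal R_1(z)f$ in $\Omega$ for all $f\in L^2(\Omega_0)$ and $z\ge0$;*

*ii) if $\nu<\infty$, or if $\mu_1=\eta\mu_2$, then $D_1=D_2$ and $\mu_1=\mu_2$;*

*iii) if $D_1,D_2$ are smooth, then $\mu_1/D_1-\mu_2/D_2$ is smooth.*

*Proof.* **Step 1: boundary data on the body.** Fix $z\ge0$ and let $f\in L^2(\Omega_0)$. By symmetry of the resolvents, $(\mathcal R_1-\mathcal R_2)f$ vanishes in $U$. By analyticity it vanishes in $\Omega_0$.

This extends to $f$ in the closure of $L^2(\Omega_0)$ in $H^{-1}(\Omega)$. By the Hahn–Banach theorem, that closure is the annihilator of $H_0^1(\mathcal O)$.

Let $u_1\in H_0^1(\Omega)$ solve $(L_1+z/\nu)u_1=0$ in $\mathcal O$, with any given trace on $\partial\mathcal O$. Then $f=(L_1+z/\nu)u_1$ lies in this annihilator. So $u_2=\mathcal R_2f$ equals $u_1$ in $\Omega_0$ and solves the second equation in $\mathcal O$. Subtracting the two weak formulations shows that $u_1$ and $u_2$ have the same interior conormal derivative. The two equations therefore have the same Dirichlet-to-Neumann map $\Lambda$ on $\partial\mathcal O$.

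**Step 2: reduction to conductivities.** Let $\phi_j$ solve $(L_j+z/\nu)\phi_j=0$ in $\mathcal O$ with a smooth boundary value $b_0>0$. It is continuous and positive on $\overline{\mathcal O}$, and of class $C^1$ if $D_j$ is Lipschitz. Put $\sigma_j=D_j\phi_j^2$.

Let $\varphi,\psi$ be smooth, and let $u$ solve the same equation with boundary value $b_0\varphi$. Test the equation of $u$ with $\phi_j\psi$, and that of $\phi_j$ with $u\psi$. Subtracting gives
$$\int_{\mathcal O}\sigma_j\nabla(u/\phi_j)\cdot\nabla\psi=\langle\Lambda(b_0\varphi),b_0\psi\rangle-\langle\Lambda b_0,b_0\varphi\psi\rangle.$$
Thus $\sigma_1$ and $\sigma_2$ have the same Dirichlet-to-Neumann map, and so they are equal. This means $\phi_2=\eta\phi_1$. By linearity and density the relation holds for all boundary values, which proves i).

**Step 3: separation of the coefficients.** Take $b_0=1$, and write $\phi_j^z$ for the solution. In the identity
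$$\operatorname{div}\big(D_j(\phi_j^0)^2\,\nabla(\phi_j^z/\phi_j^0)\big)=(z/\nu)\,\phi_j^0\phi_j^z,$$
the left-hand side does not depend on $j$. If $\nu<\infty$, this gives $\eta=1$.

If instead $\mu_1=\eta\mu_2$, the two functions $1/\phi_j^0$ solve the same Dirichlet problem, because
$$\operatorname{div}\big(D_j(\phi_j^0)^2\nabla(1/\phi_j^0)\big)=-\mu_j\phi_j^0.$$
Again $\eta=1$. In both cases the equation of $\phi_1^0=\phi_2^0$ then gives $\mu_1=\mu_2$.

Finally, for smooth $D_j$, the common positive function $\sqrt{D_j}\,\phi_j^0$ solves the Schrödinger equation with potential $\Delta\sqrt{D_j}/\sqrt{D_j}+\mu_j/D_j$. The two potentials are equal, which proves iii). □

*Proof of Theorem 3.1.* Let $\tilde p_n$ be the difference of the two signals at $a$ for the source $\mathbb 1_{t>0}f_n$. The later sources are not heard before time $h+t_{n+1}$, so
$$\sum_{k\le n}2^{-k}\tilde p_k(t-t_k)=0\qquad\text{for }t<h+t_{n+1}.$$
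Suppose that $\tilde p_1,\dots,\tilde p_{n-1}$ vanish before $h+\ell_0$. Then $\tilde p_n$ vanishes before $h+t_{n+1}-t_n$. By Proposition 3.1 it vanishes before $h+\ell_0$, and $\mathcal R_1(z)f_n=\mathcal R_2(z)f_n$ in $\Omega_0$.

By induction this holds for every $n$. We conclude by density and Proposition 3.2 ii). □

### 3.4 The optimal control problem with a shrinking sensor

Let $d=2$, $\nu<\infty$, $T>h$ and $S=S^*$, and fix $\Gamma$ and $v$. Let $\mathcal U_{ad}$ be the set of measurable pairs $(\mu,D)$ that obey fixed positive lower and upper bounds and equal $(\mu_0,D_0)$ outside $\mathcal O$.

Let $(\mu^\dagger,D^\dagger)\in\mathcal U_{ad}$ be the true pair, with $D^\dagger\in BV(\Omega)$. The record $p^{\rm obs}(t)$ differs from $p^\dagger(t,a)$ by at most $\varsigma$ in $L^2(0,T)$. For $\alpha\ge0$ and $\beta,\varepsilon>0$, consider the functional of [6], with its first term normalized:
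$$J(\mu,D)=\frac1{2|B(a,\varepsilon)|}\int_0^T\!\!\int_{B(a,\varepsilon)}(p-p^{\rm obs})^2+\alpha\int_\Omega\mu^2+\beta\,TV(D).$$
It has minimizers on $\mathcal U_{ad}$ by [6, Theorem 3.1]. That proof, like the proof of [6, Theorem 2.2] used below, applies unchanged to a Lipschitz tank.

**Corollary 3.1.** *Let $\beta\to0$ with $(\varepsilon+\varsigma^2+\alpha)/\beta$ bounded. Then any minimizers satisfy $\mu\rightharpoonup\mu^\dagger$ weakly and $D\to D^\dagger$ strongly in $L^2(\Omega)$.*

*Proof.* Testing (2.1) with $\partial_tI$ gives $\|\partial_tI\|_{L^2}\le\nu\|S^*\|_{L^2}$. Hence $\partial_tp$ has bounded energy. It follows that, near $a$, $p$ is bounded in $L^\infty(0,T;H^2)\subset L^\infty(0,T;C^{1/2})$, uniformly on $\mathcal U_{ad}$. In particular $J(\mu^\dagger,D^\dagger)\le C\beta$.

For the minimizers, $TV(D)$ is thus bounded and $p(\cdot,a)\to p^\dagger(\cdot,a)$ in $L^2(0,T)$. Every sequence of minimizers has a subsequence converging, in the stated sense, to an element of $\mathcal U_{ad}$.

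By [6, Theorem 2.2], the pressures converge in $L^2$ along a further subsequence. The uniform Hölder bound gives convergence of their traces at $a$. The limit pair therefore produces the signal $p^\dagger(\cdot,a)$, and Theorem 3.1 identifies it. □

## 4 The sound speed and the Grüneisen coefficient

### 4.1 Identifiability with two sensors

From now on $d=3$ and the speeds are smooth. The second sensor is any point $b\notin\overline\Omega$ other than $a$.

Let $\tau_j^a$ and $\tau_j^b$ be the distances from $a$ and $b$ in the metric $v_j^{-2}dx^2$. Fix $R$ larger than the maxima of $\tau_1^a$ and $\tau_1^b$ on $\overline\Omega$. Fix $R_0$ such that each point of $\Omega_0\cup\{a,b\}$ can be joined to $U$, outside $\overline{\mathcal O}$, by a path shorter than $R_0$.

We call a bounded function *rough* if there is no smooth chart $(y',y_3)$, from an open subset of $\mathcal O$ onto a cube, in which it belongs to $L^2_{y_3}(H^{1/2}_{y'})$. Roughness is preserved by adding a smooth function and by multiplying by a smooth positive one.

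**Theorem 4.1.** *Assume (H), $d=3$, $\nu\in(0,\infty]$ and $T>R_0+2R$. Consider two media with smooth speeds and Lipschitz diffusions, and suppose that one of the following holds:*

*(A) $v_1=v_2$;*

*(B) $D_1,D_2,\Gamma_1,\Gamma_2$ are smooth and $\mu_1$ is rough.*

*Suppose that $p_1=p_2$ on $(0,T)\times\{a,b\}$ for each of the sources $\mathbb 1_{t>0}f_n$. Then $v_1=v_2$, and $\Gamma_1\mu_1I_1=\Gamma_2\mu_2I_2$ for every source supported in $\Omega_0$. If $\nu<\infty$, or if $\Gamma_1=\Gamma_2$, the two media coincide.*

*If $\tau_1^a$ has no local maximum in $\mathcal O$, the sensor $a$ alone gives the same conclusions.*

The last condition holds, for example, if $\mathcal O$ contains no cut point of $a$. For $\nu=\infty$, some information on $\Gamma$ is needed to separate the coefficients [4]. In (B), $\mu_2$ is not assumed rough, and the assumption on $\mu_1$ is generic:

**Proposition 4.1.** *Among the functions on $\mathcal O$ with values in a given interval $[\mu^{\min},\mu^{\max}]$, where $\mu^{\min}<\mu^{\max}$, the rough ones form a residual set for the $L^2$ distance.*

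*Proof.* Let $(B_n)$ list the rational balls with closure in $\mathcal O$. Consider $\mu=\mu^\sharp+\epsilon\sum_n4^{-n}\mathbb 1_{B_n}$, with $\mu^\sharp$ smooth and $\epsilon>0$. Those of these functions that respect the bounds are dense.

Given a $C^1$ chart, choose $\overline{B_n}$ in its domain. The coordinate $y_3$ is not constant on $\partial B_n$. So there is a point of $\partial B_n$, lying on no earlier sphere, at which the leaves $y_3={\rm const}$ are transversal to $\partial B_n$. Near this point, the values of $\mu$ on the two sides differ by at least $\epsilon4^{-n}/2$. Hence $\mu$ is in $H^{1/2}$ on no nearby leaf.

Now let $E_N$ be the set of $\mu$ such that $\|\mu\circ\Xi\|_{L^2H^{1/2}}\le N$ for some embedding $\Xi$ of the unit cube in $\overline{\mathcal O}$ with $\|\Xi\|_{C^{1,1}}\le N$ and $\operatorname{Lip}\Xi^{-1}\le N$. This set is closed, by compactness of the embeddings in $C^1$ and lower semicontinuity. It contains none of the functions above, so it is nowhere dense. Every function that is not rough lies in some $E_N$. □

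### 4.2 Adjoint states

We use three known facts. The first two extend to distributions in time by mollification.

**(U1)** Let $D$ be Lipschitz, $G$ open and connected, and $PV=0$ in $(-\infty,t')\times G$. If $V$ vanishes for $t<t'$ on a nonempty open subset of $G$, then it vanishes for $t<t'$ on $G$. See [16, §17.2] for $\nu=\infty$ and [1] for $\nu<\infty$.

**(U2)** Let $W$ solve $\partial_t^2W=\operatorname{div}(v^2\nabla W)$ for $x\in G$, with $v$ smooth, and let $W$ vanish near $y$ for $t<t'$. If a path in $G$ of travel time less than $r$ joins $y$ to $x$, then $W$ vanishes near $x$ for $t<t'-r$. This is the global form of Tataru's theorem [26].

**(W)** Let $w$ be the forward fundamental solution of (2.2) with pole at a sensor, and let $\tau$ be the travel time from that sensor. Then $w=0$ for $t<\tau(x)$. Call $x_*$ *regular* if it is neither the sensor nor one of its cut points. Regular points form an open set of full measure on which $\tau$ is smooth. They include the interior points of every minimizing geodesic from the sensor. Near $(\tau(x_*),x_*)$, with $x_*$ regular,
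$$w=A_0(x)\,\delta(t-\tau(x))+A_1(t,x)\,\mathbb 1_{t>\tau(x)},\tag{4.1}$$
where $A_0>0$ is smooth and $A_1$ is bounded. This is Hadamard's construction [13]. It applies because only a thin neighbourhood of the minimizing geodesic, free of cut points, influences these values of $w$.

Under the hypotheses of Theorem 4.1, the data agree for all $f\in L^2(U)$ by density. Propositions 3.1 and 3.2 then give $I_2=\eta I_1$; recall that $\eta=1$ if $\nu<\infty$. We set
$$P=P_1,\qquad\tilde m_1=m_1,\qquad\tilde m_2=\eta m_2,\qquad\rho=\tilde m_1-\tilde m_2.$$
The source of $p_j$ is then $\tilde m_jI_1$, and $\rho=0$ outside $\mathcal O$. In case (B), both $\tilde m_j$ are rough, by Proposition 3.2 iii). Our goal is to prove that $v_1=v_2$ and $\rho=0$.

Fix one sensor, say $a$, and drop it from the notation. Let $K_j$ solve (2.1) with the operator $P$ and the source $\tilde m_jw_j$. Time mollifications of $w_j$ take values in $L^2$, so those of $K_j$ take values in $H_0^1(\Omega)$. Put
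$$W=w_1-w_2,\qquad V=K_1-K_2,\qquad F=\mathbb 1_\Omega(\tilde m_1w_1-\tilde m_2w_2),\qquad T_1=T-R_0>2R.$$

**Lemma 4.1.** *We have $V\in L^2((0,T)\times\Omega)$. For $t<T_1$, $W$ vanishes near each point of $\Omega_0\cup\{a,b\}$, and $V$ vanishes in $\Omega_0$.*

*Proof.* For $g\in L^2(\Omega)$, the function $t\mapsto\int w_j(t)g$ is the trace at $a$ of the wave $u$ with initial data $(0,g)$. For small $s$, Kirchhoff's formula reads
$$u(t+s,a)=\partial_s\big(s\,\bar u(t,s)\big)+s\,\overline{\partial_tu}(t,s),$$
where the bar is the mean over the sphere of centre $a$ and radius $s$. Hardy's inequality and conservation of energy then bound the trace in $L^2(0,T)$ by $C\|g\|_{L^2}$.

Let $(\lambda_k,\phi_k)$ be the eigenpairs of $L_1$. Taking $g=\tilde m_j\phi_k$, we see that the $k$-th coefficient of $K_j$ has $L^2(0,T)$ norm at most $C/\lambda_k$. Since $\lambda_k\ge ck^{2/3}$, these norms are square summable.

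For $S=\mathbb 1_{t>0}f$ we have $\partial_tp_j(t,a)=\int_\Omega K_j(t)f$. Indeed both sides have the Laplace transform $\int_\Omega\widehat w_j(z)\,\tilde m_j\,\mathcal R_1(z)f$. So $V=0$ in $U$ for $t<T$. Since $PV=m_0W$ in $\Omega_0$, the same is true of $W$.

Now apply (U2) to $W$ outside $\overline{\mathcal O}$, and then (U1) to $V$ in $\Omega_0$. □

We extend $V$ by zero. Then
$$PV=F\ \text{ in }(-\infty,T_1)\times\mathbb R^3,\qquad V=F=0\ \text{ there for }x\notin\overline{\mathcal O}.\tag{4.2}$$

### 4.3 Local analysis at a wavefront

In this section $\rho$ is any bounded function, and $D$ is Lipschitz.

**Lemma 4.2.** *Let $\tau$ be smooth near $x_*$ with $\nabla\tau(x_*)\ne0$, and let $t_*=\tau(x_*)$. Near $(t_*,x_*)$, suppose that $w$ has the form (4.1), that $V$ and its time mollifications belong respectively to $L^2$ and $L^2_tH^1_x$, and that*
$$PV=\rho(x)\,w,\qquad V=0\ \text{ for }t<\tau(x).$$

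*i) Near $x_*$, $\rho$ belongs to $L^2_{y_3}(H^{1/2}_{y'})$ in a chart with $y_3=\tau$.*

*ii) Suppose also that $\rho$ and $V$ vanish where $\psi(x)<0$, for a smooth $\psi$ with $\psi(x_*)=0$ and $\nabla\psi\cdot\nabla\tau>0$ at $x_*$. Then $\rho=0$ near $x_*$.*

*Proof.* **Step 1: the jump relation.** By the trace theorem, $\rho w\in L^2_tH^{-1}_x$ locally. Caccioppoli's inequality, applied to the mollifications, gives $V\in L^2_tH^1_x$ locally. In particular $V$ has zero trace on the front $t=\tau(x)$.

In $\mathcal Q=\{t>\tau(x)\}$ the function $PV=\rho A_1$ is bounded. Using $t-\tau(x)$ as a space coordinate flattens the front and gives a Dirichlet problem with Lipschitz leading coefficients. Standard boundary regularity shows that $\nabla^2V$ and $\nu^{-1}\partial_tV$ are locally square integrable in $\mathcal Q$, up to the front.

Comparing the Dirac terms in the equation now gives
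$$\rho A_0=D\,\nabla V\cdot\nabla\tau\quad\text{on the front},\tag{4.3}$$
with the trace taken from $\mathcal Q$. The trace of $\nabla V(t)$ on $\{\tau=t\}$ belongs to $L^2_tH^{1/2}$. This proves i).

**Step 2: the weight.** Choose Euclidean coordinates with $x_*=0$ and $\nabla\psi(0)$ along the positive first axis. Write $x=(x_1,\bar x)$. Near $0$, the set $\{\psi\ge0\}$ lies in $\{x_1\ge-\kappa|\bar x|^2\}$ for some $\kappa>0$. For a large constant $N$, put
$$\varphi=-x_1+\tfrac N2x_1^2-(2\kappa+1)|\bar x|^2,\qquad\Phi=\varphi(x)-(t-t_*)_+^2.$$
We work in $|x|\le N^{-2}$. There,
$$\varphi\le-\tfrac12|x_1|-|\bar x|^2\quad\text{on }\{\psi\ge0\}.\tag{4.4}$$

**Step 3: a Carleman estimate.** Let $u$ have the regularity found in Step 1, vanish on the front, and be supported near $(t_*,0)$. We claim that, for large $\lambda$,
$$\lambda\int\big(e^{2\lambda\Phi}|\nabla u|^2\big)(\tau(x),x)\,dx\le C\iint_{\mathcal Q}e^{2\lambda\Phi}|Pu|^2.\tag{4.5}$$
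Set $y=e^{\lambda\Phi}u$, $X=D\nabla\varphi$, $Q=D|\nabla\varphi|^2$, $D_*=D(0)$ and $k=2ND_*$. Then $e^{\lambda\Phi}Pu=\mathcal Sy+\mathcal Ty+O(\lambda)y$, where
$$\mathcal Sy=-\operatorname{div}(D\nabla y)-\lambda^2Qy,\qquad\mathcal Ty=\nu^{-1}\partial_ty+\lambda(2X\cdot\nabla y+ky).$$

The coefficients of $\mathcal S$ do not depend on time. On the front we have $y=0$, and also $\nabla y=-\partial_ty\,\nabla\tau$ when $y$ is smooth. So the product of $\mathcal Sy$ with $\nu^{-1}\partial_ty$ reduces to a boundary term, bounded by $C\int_{\rm front}|\nabla y|^2$ independently of $\lambda$.

Rellich's identity at each time handles the other terms. For smooth $y$, and then by density,
$$\begin{aligned}\iint_{\mathcal Q}\mathcal Sy\,\mathcal Ty\ \ge\ &\lambda\iint_{\mathcal Q}\Big(2D\sum_{i,l}\partial_iX_l\,\partial_iy\,\partial_ly+\big(kD-\operatorname{div}(DX)\big)|\nabla y|^2\Big)\\&+\lambda^3\iint_{\mathcal Q}\big(\operatorname{div}(QX)-kQ\big)y^2+\int_{\rm front}\big(-\lambda D\,X\cdot\nabla\tau-C\big)|\nabla y|^2\,dx.\end{aligned}$$

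Up to errors bounded independently of $N$, we have:

- the matrix $(\partial_iX_l)$ equals $\operatorname{diag}(ND_*,0,0)$;
- $\operatorname{div}(DX)=ND_*^2$ and $\operatorname{div}(QX)=3ND_*^2$;
- $kD=kQ=2ND_*^2$.

Fix $N$ large. Both interior forms are then positive definite. Also $X\cdot\nabla\tau\le-c<0$, because $\partial_1\tau(0)>0$. For large $\lambda$ we get
$$\|\mathcal Sy+\mathcal Ty\|^2\ge2\iint_{\mathcal Q}\mathcal Sy\,\mathcal Ty\ge c\lambda^3\|y\|^2+c\lambda\int_{\rm front}|\nabla y|^2.$$
The first term absorbs the error $O(\lambda)y$, and (4.5) follows.

**Step 4: proof of ii).** Take $r>0$ small. Let $\chi_2(t)$ be a cutoff equal to $1$ for $t\le t_*+r$ and to $0$ for $t\ge t_*+2r$. Let $\chi_1(x)$ equal $1$ near $0$, with support so small that $|\tau-t_*|<r$ on it. We apply (4.5) to $u=\chi_1\chi_2V$.

By (4.4), $\Phi\le-\gamma_0<0$ on the support of the commutator $[P,\chi_1\chi_2]V$. Put $\Phi_0(x)=\Phi(\tau(x),x)$. Since $\Phi$ is nonincreasing in time, $\Phi\le\Phi_0$ in $\mathcal Q$. With (4.3), this gives
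$$\lambda\int e^{2\lambda\Phi_0}\chi_1^2\rho^2\le C\int e^{2\lambda\Phi_0}\chi_1^2\rho^2+Ce^{-2\lambda\gamma_0}.$$
Let $\lambda\to\infty$. Then $\chi_1\rho=0$ where $\Phi_0>-\gamma_0$, which is a neighbourhood of $0$. □

### 4.4 Proof of Theorem 4.1

Steps 1 to 3 use a single sensor, written $a$. They apply equally to $b$. Put $\tau=\min(\tau_1,\tau_2)$, so that $F=0$ for $t<\tau(x)$.

**Step 1: the set where $V$ starts ahead of the front.** Let $\theta(x)$ be the supremum of the $t'\le T_1$ such that $V$ vanishes near $x$ for $t<t'$. By (4.2), $\theta=T_1$ outside $\overline{\mathcal O}$. Define
$$\mathcal P=\{x\in\overline{\mathcal O}:\ \theta(x)<\tau(x)\}.$$
On any open subset of $\Omega\setminus\mathcal P$, we have $V=0$ for $t<\tau(x)$.

Let $x\in\mathcal P$ and $c=\theta(x)$. Let $C$ be the component of $\{\tau>c\}$ containing $x$, and let $y\in C$. There are $t'\in(c,T_1)$ and a connected open set containing $x$ and $y$ on which $\tau>t'$. On that set $PV=0$ for $t<t'$. By (U1),
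$$\min(\theta(y),t')=\min(\theta(x),t')=c.$$
So $\theta=c$ on $C$. Hence $C\subset\mathcal O$ and $C\subset\mathcal P$. Thus $\mathcal P$ is open, and each of its components is a component of a superlevel set of $\tau$.

In particular, a path that starts in $\mathcal P$, and along which $\tau$ does not decrease, stays in $\mathcal P$. This has the following consequence.

(∗) *Let $\gamma:[0,s_1]\to\mathbb R^3$ be a minimizing geodesic for $v_j$ from $a$ to $x\notin\mathcal P$. Let $0<s<s_1$, and suppose that $\tau=\tau_j$ near $\gamma([s,s_1])$. Then $\gamma(s)\notin\overline{\mathcal P}$.*

Indeed, $\tau_j$ is a smooth coordinate near $\gamma(s)$. Fix $s'$ slightly larger than $s$. Every point close enough to $\gamma(s)$ can be joined to $\gamma(s')$, and then to $x$, by a path along which $\tau$ increases.

**Step 2: the travel times agree on $\Omega\setminus\mathcal P$.** In case (A) there is nothing to prove. In case (B), suppose that $\tau_j(x)<\tau_k(x)$ at some $x\in\Omega\setminus\mathcal P$, where $\{j,k\}=\{1,2\}$.

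By (∗), there is a ball in $\Omega\setminus\mathcal P$, made of regular points for $\tau_j$, on which $\tau_j<\tau_k$. After shrinking, it lies in $\Omega_0$ or in $\mathcal O$. Over this ball and near the front $t=\tau_j(x)$, we have $w_k=0$, while $w_j$ has the form (4.1).

If the ball lies in $\Omega_0$, this contradicts $W=0$. If it lies in $\mathcal O$, then $PV=\pm\tilde m_jw_j$ near the front and $V=0$ ahead of it. Lemma 4.2 i) then contradicts the roughness of $\tilde m_j$.

Put $Z=\mathbb R^3\setminus\overline{\mathcal P}$. The eikonal equation $v_j|\nabla\tau_j|=1$ gives $v_1=v_2$ in $Z\cap\Omega$, hence in $Z$.

Let $C$ be a component of $\mathcal P$, with level $c$. Then $\tau_1\ge\tau>c$ in $C$, and $\tau_1=\tau=c$ on $\partial C$. Therefore
$$C\text{ is a component of }\{\tau_1>c\}\text{ contained in }\mathcal O.\tag{4.6}$$
So (∗) holds with $\tau_1$ in place of $\tau$. That is, *every minimizing geodesic for $v_1$ from $a$ to a point outside $\mathcal P$ lies in $Z$, except perhaps for its endpoint.*

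**Step 3: $\rho=0$ in $Z$.** Put $T_2=T_1-R>R$. By Lemma 4.1, $W=0$ near $a$ for $t<T_1$. Applying (U2) along the geodesics just described, we get $W=0$ in $Z\cap\Omega$ for $t<T_2$. Hence
$$PV=\rho w_1\quad\text{in }(-\infty,T_2)\times Z.$$

Let $x\in Z\cap\mathcal O$ be regular for $\tau_1$. In normal coordinates at $a$, the segment from $a$ to $x$ lies in $Z$ and avoids the cut locus. Enclose it in a thin open ellipsoid $\mathcal E$ whose closure has the same two properties. For $0<s\le1$, let $G_s$ be the image of $s\mathcal E$ under the exponential map.

For small $s$ we have $\rho=0$ in $G_s$. Let $s$ be the largest value with this property. By (U1), $V=0$ in $G_s$ for $t<T_2$.

The rays from $a$ leave $G_s$ transversally, and they are directed along $\nabla\tau_1$. So Lemma 4.2 ii) applies at every point of $\partial G_s\cap\overline{\mathcal O}$. Thus $\rho=0$ near $\partial G_s$, which forces $s=1$.

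Hence $\rho=0$ near $x$. Since regular points have full measure, $\rho=0$ in $Z$.

If $\tau_1^a$ has no local maximum in $\mathcal O$, then $\mathcal P$ is empty by (4.6). In that case we pass directly to Step 6.

**Step 4: the two sensors give the same set $\mathcal P$.** We now mark the sensor with a superscript. Let $x\in\mathcal O\setminus\mathcal P^a$. Let $\gamma$ be a minimizing geodesic for $v_1$ from $a$ to $x$, without its endpoint. It lies in $Z^a$, where $v_1=v_2$ and $\rho=0$.

By Lemma 4.1, $W^b=0$ near $a$ for $t<T_1$. By (U2), $W^b=0$ for $t<T_2$ on a connected open set $G$ with $\gamma\subset G\subset Z^a$. So $F^b=0$ there, and (U1) gives $V^b=0$ on $G$ for $t<T_2$.

Since $T_2>\tau^b$ on $\overline\Omega$, the set $G$ does not meet $\mathcal P^b$. As $\mathcal P^b$ is open, $x\notin\mathcal P^b$. Thus $\mathcal P^b\subset\mathcal P^a$. Exchanging the sensors gives equality.

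**Step 5: this set is empty.** Suppose that it has a component $C$. By (4.6), $\tau_1^a$ and $\tau_1^b$ are constant on $\partial C$, with values $c^a$ and $c^b$. Both sensors lie outside $C$. Hence, in $C$,
$$\tau_1^a=c^a+\operatorname{dist}_1(\cdot,\partial C),\qquad\tau_1^b=c^b+\operatorname{dist}_1(\cdot,\partial C),$$
where $\operatorname{dist}_1$ is the travel time for $v_1$. We may assume that $c^a\ge c^b$.

Let $x\in C$ be regular for both sensors. The two gradients agree at $x$, so the two minimizing geodesics arrive with the same velocity. The one from $a$ therefore passes through $b$ and is still minimizing beyond $b$. It is thus the extension of the unique minimizing geodesic from $a$ to $b$.

Almost every point of the open set $C$ then lies on a single curve, which is absurd.

**Step 6: conclusion.** We have $Z=\mathbb R^3$, so $v_1=v_2$ and $m_1=\eta m_2$. Since $I_2=\eta I_1$, it follows that $m_1I_1=m_2I_2$.

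If $\nu<\infty$, Proposition 3.2 ii) gives $D_1=D_2$ and $\mu_1=\mu_2$, and then $\Gamma_1=\Gamma_2$. If instead $\Gamma_1=\Gamma_2$ is assumed, then $\mu_1=\eta\mu_2$, and Proposition 3.2 ii) applies again. □

## 5 Conclusion

In a tank of known liquid satisfying (H), the coefficients sought in [6] are identifiable from one point sensor and one source, with Lipschitz diffusion in dimension three. In dimension two this holds on the whole class of bounded measurable coefficients, and the optimal controls converge as the sensor shrinks. Under the hypotheses of Theorem 4.1, two points carry enough information to determine the sound speed and every initial pressure.

These are uniqueness results. The proofs rely on analytic continuation and give no useful stability estimate, and the source $S^*$ has infinitely many switching times. We do not know whether (H) or the known liquid can be dispensed with. It also remains open whether an unknown speed can be recovered when the absorption is smooth, and whether one sensor suffices when the travel time has a local maximum in the body.
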